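\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\CF}{\mathcal{C}^1_{\sF}}
\newcommand{\fd}{\mathfrak{d}}
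\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A sharp threshold for the well-posedness of stochastic path-dependent Hamilton--Jacobi equations in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stochastic path-dependent Hamilton--Jacobi equation of Qiu and Yang on a Gelfand triple $\bV\subset\bH\subset\bV^*$, with a negative self-adjoint generator and bounded continuous data. The drift is bounded in $\bH$ and is $L$-Lipschitz into $\bV^*$ for the supremum over the past of the norm of $\bV$ weakened by a nondecreasing spectral weight $w$. Put $\kappa=\liminf_{R\to\infty}\int_R^{e^R}\lambda^{-1}w(\lambda)^{-2}d\lambda$. If $L^2\kappa<4$, the value function is the unique viscosity solution. If $L^2\kappa>4$ and the ratios of consecutive eigenvalues tend to one, as for the Dirichlet Laplacian, we construct data with no viscosity solution and data with a continuum of them. For such generators and $w=\log^\gamma$, the equation is therefore well posed for all data exactly when $\gamma>1/2$.
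\end{abstract}

\section{Introduction}
We ask how weak the Lipschitz condition on the drift of a parabolic control problem can be, if the value function is to remain the only viscosity solution of its stochastic path-dependent Hamilton--Jacobi (SPHJ) equation. Qiu and Yang \cite{QY} prove uniqueness for drifts that are Lipschitz in the weakest norm of a Gelfand triple. We show that almost two more derivatives can be allowed, and we construct examples that mark the limit.

Let $(\Omega,\sF,\bP)$ be the canonical space of a finite-dimensional Wiener process $W$ on $[0,T]$, with augmented filtration $(\sF_t)$. Let $\bH$ be a Hilbert space with orthonormal basis $(e_i)$, and let
\[
Ae_i=-\lambda_ie_i,\qquad 0<\lambda_1\le\lambda_2\le\cdots\to\infty .
\]
Writing $y_i=\langle y,e_i\rangle$, define $\bV\subset\bH\subset\bV^*$ by $\|y\|_{\bV}^2=\sum\lambda_iy_i^2$ and $\|y\|_{\bV^*}^2=\sum\lambda_i^{-1}y_i^2$. The model is the Dirichlet Laplacian on a bounded smooth domain. The uniqueness theorem of \cite{QY} also concerns diagonal operators, since it requires $A$ to commute with the coordinate projections.

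Let $U$ be a compact metric space and $\cU$ the set of predictable $U$-valued processes. We write $x(t)$ for the value of a path and $x_t$ for its restriction to $[0,t]$. The state $X=X^{t,\xi;\theta}$ solves
\begin{equation}\label{state}
X'(s)=AX(s)+\beta(s,X_s,\theta(s)),\quad s>t;\qquad X_t=\xi,
\end{equation}
and the value function is
\begin{equation}\label{value}
V(t,\xi)=\essinf_{\theta\in\cU}E_{\sF_t}\Big[\int_t^Tf(s,X_s,\theta(s))\,ds+G(X_T)\Big].
\end{equation}
The data $\beta,f,G$ may be random. The SPHJ equation reads
\begin{equation}\label{SPHJ}
-\fd_tu(t,x_t)-\cH(t,x_t,\nabla u(t,x_t))=0,\qquad u(T,\cdot)=G,
\end{equation}
where $\fd_t$ is the drift along a frozen path, $\nabla$ is the vertical derivative, and
\[
\cH(t,x_t,p)=\min_{v\in U}\big\{\langle Ax(t)+\beta(t,x_t,v),p\rangle+f(t,x_t,v)\big\},\qquad p\in\bV.
\]

The data will always be bounded and continuous in the path, with $\beta$ bounded in $\bH$. To measure the regularity of $\beta$, take a nondecreasing weight $w:(0,\infty)\to[1,\infty)$ and set
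\[
\|y\|_w^2=\sum_i\frac{\lambda_i}{w(\lambda_i)^2}\,y_i^2\in[0,\infty].
\]
For a constant $L>0$, we consider the condition
\begin{equation}\label{Lip}
\|\beta(t,x_t,v)-\beta(t,\bar x_t,v)\|_{\bV^*}\le L\sup_{s\le t}\|x(s)-\bar x(s)\|_w .
\end{equation}
The outcome is decided by
\begin{equation}\label{kappa}
\kappa(w)=\liminf_{R\to\infty}\big(F(e^R)-F(R)\big),\qquad\text{where}\quad F(R)=\int_1^R\frac{d\lambda}{\lambda\,w(\lambda)^2}.
\end{equation}
\begin{itemize}
\item If $L^2\kappa(w)<4$, then $V$ is the unique viscosity solution of \eqref{SPHJ}, and every subsolution lies below every supersolution (Theorem \ref{thm-wp}).
\item If $L^2\kappa(w)>4$ and $\lambda_{i+1}/\lambda_i\to1$, then some data satisfying \eqref{Lip} admit no viscosity solution, and others admit a continuum (Theorem \ref{thm-ill}). These data are deterministic and uncontrolled. They meet every hypothesis of \cite[Theorem 4.3]{QY} except the Lipschitz conditions on $\beta$.
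\end{itemize}
The condition on the eigenvalues holds for the Dirichlet Laplacian by Weyl's law. We do not decide the case $L^2\kappa(w)=4$.

\begin{exam}\label{exam}
(a) For $w=1\vee\lambda$ and $w=1\vee\lambda^{1/2}$, the norm $\|\cdot\|_w$ is equivalent to that of $\bV^*$ and of $\bH$, respectively. These are the conditions on $\beta$ in the uniqueness theorem and in the existence theorem of \cite{QY}. Both have $\kappa=0$.

(b) For $w=\log^\gamma(e+\lambda)$, we have $\kappa=0$ if $\gamma>1/2$ and $\kappa=\infty$ if $0\le\gamma\le1/2$. In the latter range, which includes the norm of $\bV$, no smallness of $L$ restores well-posedness.

(c) Let $w^2=\log\lambda\cdot\log\log\lambda\cdots$ be the product of those iterated logarithms that exceed $1$. Then $w=1$ on $(0,e]$ and $w(e^R)^2=Rw(R)^2$ for $R\ge1$. Hence $F(e^R)-F(R)=1$ for $R\geq 1$, and the critical Lipschitz constant is $L=2$.
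\end{exam}

Deterministic path-dependent Hamilton--Jacobi equations on a Gelfand triple were introduced by Bayraktar and Keller \cite{BK}. Bayraktar, Gomoyunov and Keller \cite{BGK} extend that theory to general delays, under a structure condition suited to drifts that are Lipschitz from the supremum norm of $\bH$ into $\bH$. See also \cite{Zhou} for the semigroup setting and \cite{Gom} for recent uniqueness theorems in finite dimensions. For random coefficients, \cite{QY} builds on the finite-dimensional paper \cite{Q22}; second-order problems are treated in \cite{Q26} and, by duality, in \cite{BDFF}. On the negative side, Crandall and Lions \cite{CL} observed that a transport equation with a continuous non-Lipschitz vector field can have many viscosity solutions. Our drifts are Lipschitz in the sense of \eqref{Lip}, and the cause of ill-posedness is different. It is the failure of maximal regularity in the supremum norm, known from Baillon's theorem \cite{Bai,JSW}. We know of no earlier result that identifies the threshold for \eqref{SPHJ} or for \eqref{state}.

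There are three difficulties. First, the threshold is not the one suggested by linear theory. A contraction argument needs the square Dini condition $F(\infty)<\infty$, which fails in Example \ref{exam}(c). However, the bound on $\beta$ in $\bH$ makes the frequencies above $e^R$ harmless for a number of time steps of order $R$, each of length of order $1/R$. This truncation is in the spirit of \cite{BG}. What remains is the norm of the Duhamel map on the window $[R,e^R]$, and we show that it behaves like $\frac12(F(e^R)-F(R))^{1/2}$. Second, we must pass from uniqueness for \eqref{state} to uniqueness for \eqref{SPHJ} without the gradient bounds used in \cite{QY}. We do so by adapting the convex duality method of Fleming and Vermes \cite{FV} and Vinter \cite{Vin} to random path-dependent data. Third, a single branching of trajectories need not produce two continuous solutions of \eqref{SPHJ}; in our first example it leaves none. To obtain many, we arrange the branching along an infinite tree.

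Section 2 fixes the assumptions and recalls the notion of viscosity solution. Section 3 proves well-posedness below the threshold, and Section 4 contains the examples. The proofs of Lemmas \ref{lem-fail} and \ref{lem-value} are in the appendix.

\section{Preliminaries and definition of viscosity solution}
\subsection{Preliminaries}
Let $\Lambda_t=C([0,t];\bH)$. The set $\Lambda$ of pairs $(t,\xi)$ with $\xi\in\Lambda_t$ is topologized by identifying $(t,\xi)$ with $(t,\xi(\cdot\wedge t))\in[0,T]\times\Lambda_T$. The following assumption is in force throughout.

\medskip\noindent
$(\cA0)$ (i) $G$ is Borel in $\omega$, and $f(t,x_t,v)$, $\beta(t,x_t,v)$ are predictable for the uncompleted filtration of $W$, for each $x\in\Lambda_T$ and $v\in U$.

(ii) For all $(\omega,t)$, $G$ is continuous on $\Lambda_T$, and $f(t,\cdot,\cdot)$, $\beta(t,\cdot,\cdot)$ are continuous on $\Lambda_t\times U$, the latter as a map into $\bV^*$.

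(iii) $|G|$, $|f|$ and $\|\beta\|_{\bH}$ are bounded by a constant $M$.
\medskip

\noindent Up to modification on null sets, this follows from assumption $(\cA1)$ of \cite{QY}.

For $(t,\xi)\in\Lambda$ and $k>0$, let $\cK^k_{t,\xi}$ be the set of $x\in\Lambda_T$ with $x_t=\xi$ and
\[
x(s)=e^{(s-t)A}\xi(t)+\int_t^se^{(s-r)A}g(r)\,dr,\qquad s\ge t,
\]
for some \emph{forcing} $g$ with $\|g\|_{L^\infty(\bH)}\le k$. We have $\|e^{sA}\|_{\bH\to\bV}\le s^{-1/2}$. If $P_{>Q}$ is the projection on the modes with $\lambda_i>Q$, then
\begin{equation}\label{tail}
\int_0^\infty\|P_{>Q}e^{sA}\|_{\bH\to\bV}\,ds\le\int_0^\infty s^{-1/2}e^{-sQ/2}ds\le3Q^{-1/2}.
\end{equation}
By \eqref{tail} and the Arzel\`a--Ascoli theorem, weak$^*$ convergence of bounded forcings implies convergence of their Duhamel integrals in $C([0,T];\bV)$. Thus $\cK^k_{t,\xi}$ is compact in $\Lambda_T$, and also in $C([0,T];\bV)$ if $\xi\in C([0,t];\bV)$.

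Let $\cR$ be the compact metrizable space of relaxed controls $\pi=ds\,\pi_s(dv)$ on $[0,T]\times U$. The integral against $\pi$ of a bounded function, measurable in $s$ and continuous in $v$, is continuous on $\cR$. We write $\beta(s,x_s,\pi_s)$ and $f(s,x_s,\pi_s)$ for averages in $v$. We call $(t,\xi)\in\Lambda$ \emph{regular} if, for every $\omega$ and every $\pi\in\cR$, equation \eqref{state} with $\pi$ in place of $\theta$ has at most one solution.

\subsection{Definition of viscosity solutions}
We use the test class $\CF$ of \cite[Definition 2.2]{QY}. Its elements are adapted continuous random fields $\phi$ on c\`adl\`ag $\bV^*$-valued paths, with $E\sup|\phi|^2<\infty$ and the following properties.
\begin{itemize}
\item Along each frozen path, $\phi$ is an It\^o process with drift $\fd_t\phi$ and diffusion coefficient $\fd_\omega\phi$. The derivative $\nabla\phi$ with respect to the endpoint of the path exists in $\bV$.
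\item These three derivatives are continuous in the path, and their suprema over paths lie in $L^2(\Omega\times[0,T])$. On continuous paths, $\nabla\phi$ is bounded.
\item There is a finite deterministic partition $(\underline t_j)$ of $[0,T]$ such that $\nabla\phi$ is jointly continuous on each open subinterval. On each $(\underline t_j,\underline t_{j+1}-\delta]$, the field $\phi$ and its three derivatives are uniformly H\"older on continuous paths for the supremum norm of $\bV^*$.
\end{itemize}
We need the It\^o formula of \cite[Lemma 3.5]{QY}. If $\underline t_j\le t<\underline t_{j+1}$, $\xi\in C([0,t];\bV)$, and $X\in\cK^k_{t,\xi}$ has a progressive forcing $g$, then
\begin{equation}\label{ito}
\phi(s,X_s)-\int_t^s\big(\fd_r\phi(r,X_r)+\langle AX(r)+g(r),\nabla\phi(r,X_r)\rangle\big)dr
\end{equation}
is a martingale on $[t,\underline t_{j+1})$. We abbreviate $D_\phi(s,x_s)=-\fd_s\phi(s,x_s)-\cH(s,x_s,\nabla\phi(s,x_s))$.

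Let $\cS^2$ be the space of adapted, a.s.\ continuous random fields $u$ on $\Lambda$ with $E\sup|u|^2<\infty$. Let $\tau$ be a stopping time, $\Omega_\tau\subset\{\tau<T\}$ a nonnull event in $\sF_\tau$, and $\xi$ an $\sF_\tau$-measurable element of $C([0,\tau];\bV)$. We write $\phi\in\overline{\mathcal G}u(\tau,\xi;\Omega_\tau,k)$ if $\phi\in\CF$ and there is a stopping time $\hat\tau\le T$ such that, on $\Omega_\tau$, we have $\hat\tau>\tau$ and
\begin{equation}\label{touch}
(\phi-u)(\tau,\xi)=0\ge E_{\sF_\tau}\Big[\max_{x\in\cK^k_{\tau,\xi}}(\phi-u)(\sigma,x_\sigma)\Big]
\end{equation}
for all stopping times $\sigma$ between $\tau$ and $\hat\tau$. We write $\phi\in\underline{\mathcal G}u$ if $-\phi\in\overline{\mathcal G}(-u)$.

\begin{defn}[{\cite[Definition 2.3]{QY}}]\label{def}
A field $u\in\cS^2$ is a viscosity supersolution of \eqref{SPHJ} if $u(T,\cdot)\ge G$ and, for infinitely many integers $k$, every $\phi$ in every class $\overline{\mathcal G}u(\tau,\xi;\Omega_\tau,k)$ satisfies
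\begin{equation}\label{super}
\lim_{h\downarrow0}\ \esssup_{\tau<s<\tau+h}\ \max_{x\in\cK^k_{\tau,\xi}}D_\phi(s,x_s)\ge0\quad\text{a.s.\ on }\Omega_\tau.
\end{equation}
It is a viscosity subsolution if $u(T,\cdot)\le G$ and, for infinitely many integers $k$, every $\phi$ in every class $\underline{\mathcal G}u(\tau,\xi;\Omega_\tau,k)$ satisfies
\begin{equation}\label{sub}
\lim_{h\downarrow0}\ \essinf_{\tau<s<\tau+h}\ \min_{x\in\cK^k_{\tau,\xi}}D_\phi(s,x_s)\le0\quad\text{a.s.\ on }\Omega_\tau.
\end{equation}
A viscosity solution is a field with both properties.
\end{defn}

As in the proofs of \cite{QY}, the essential limits are taken with the same $k$ as the test class. We shall verify Definition \ref{def} by means of the next lemma.

\begin{lem}\label{lem-fail}
Let $u\in\cS^2$, and suppose that \eqref{super} (resp.\ \eqref{sub}) fails for some $k,\tau,\xi,\Omega_\tau$ and $\phi$. Then there are $\eps>0$, an event $\Omega'\subset\Omega_\tau$ in $\sF_\tau$ and a stopping time $\sigma\ge\tau$ such that, for every $X\in\cK^k_{\tau,\xi}$ with progressive forcing $g$, the number
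\[
\Delta(X)=E\,1_{\Omega'}\Big[u(\sigma,X_\sigma)-u(\tau,\xi)+\int_\tau^\sigma\min_{v\in U}\big\{\langle\beta(s,X_s,v)-g(s),\nabla\phi(s,X_s)\rangle+f(s,X_s,v)\big\}ds\Big]
\]
is at least $\eps$ (resp.\ at most $-\eps$).
\end{lem}

\section{Existence and uniqueness below the threshold}
\subsection{Some auxiliary results}
For a finitely supported sequence $h$ with $\sum h_i^2=1$, put
\begin{equation}\label{lh}
\ell_h(y)=\sum_i\frac{h_i\lambda_i^{1/2}}{w(\lambda_i)}\,y_i,\qquad
\Gamma_h(s)=\Big(\sum_i\frac{h_i^2\lambda_i^2e^{-2s\lambda_i}}{w(\lambda_i)^2}\Big)^{1/2}.
\end{equation}
Then $\|y\|_w=\sup_h\ell_h(y)$, and $\Gamma_h(s)$ is the norm of the functional $\ell_h\circ e^{sA}$ on $\bV^*$.

\begin{lem}\label{lem-upper}
Let $0<\eta<1$, $1\le R<Q$ and $\delta=\eta/R$. For $g\in L^\infty(0,\delta;\bH)$,
\[
\Big\|\int_0^\delta e^{sA}g(s)\,ds\Big\|_w\le\Big[\big(\tfrac12+2\eta\big)\big(F(Q)-F(R)\big)^{1/2}+2\eta\Big]\|g\|_{L^\infty(\bV^*)}+3Q^{-1/2}\|g\|_{L^\infty(\bH)}.
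\]
\end{lem}

\begin{proof}
The modes with $\lambda_i<2R$ contribute at most $2R\delta\|g\|_{L^\infty(\bV^*)}$, and those with $\lambda_i>Q$ are covered by \eqref{tail}. It remains to bound $\int_0^\delta\Gamma_h$ for $h$ supported on $\{i:2R\le\lambda_i\le Q\}$.

Let $\eta_l=2^{-l}\eta$, $J_0=[\eta,\infty)$, and $J_l=[\eta_l,2\eta_l)$ for $l\ge1$. Define $\Gamma_{h,l}(s)$ by keeping in \eqref{lh} only the indices with $s\lambda_i\in J_l$, so that $\Gamma_h\le\sum_{l\ge0}\Gamma_{h,l}$. If $s\le\delta$ and the index $i$ is kept, then
\[
R\le\eta_l/s\le\lambda_i\le Q.
\]
Here the first inequality follows from $s\le\delta$ when $l=0$, and from $\lambda_i\ge2R$ when $l\ge1$. In particular $w(\lambda_i)\ge w(\eta_l/s)$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\int_0^\delta\Gamma_{h,l}\,ds&\le\Big(\int_{\eta_l/Q}^{\eta_l/R}\frac{ds}{s\,w(\eta_l/s)^2}\Big)^{1/2}\Big(\sum_ih_i^2\int_{\{s\lambda_i\in J_l\}}s\lambda_i^2e^{-2s\lambda_i}ds\Big)^{1/2}\\
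&=\big(F(Q)-F(R)\big)^{1/2}\Big(\int_{J_l}re^{-2r}dr\Big)^{1/2}.
\end{align*}
The last factor is at most $1/2$ for $l=0$ and at most $2\eta_l$ for $l\ge1$. Summing over $l$ proves the lemma.
\end{proof}

\begin{prop}\label{prop-reg}
If \eqref{Lip} holds with $L^2\kappa(w)<4$, then every point of $\Lambda$ is regular.
\end{prop}

\begin{proof}
There are $\eta,\vartheta\in(0,1)$ and an unbounded set of values of $R$ for which the bracket in Lemma \ref{lem-upper}, with $Q=e^R$, is at most $\vartheta/L$. Let $x,\bar x$ be two solutions from $(t,\xi)$ with the same $\omega$ and $\pi$. Their difference is a Duhamel integral, so it belongs to $C([0,T];\bV)$. Put $Z(s)=\max_{r\le s\wedge T}\|x(r)-\bar x(r)\|_w$. Since $e^{sA}$ contracts $\|\cdot\|_w$, Lemma \ref{lem-upper} and \eqref{Lip} give
\[
Z(s+\eta/R)\le Z(s)+\vartheta Z(s+\eta/R)+6Me^{-R/2},\qquad s\ge t.
\]
If $Z(s)=0$, it follows that $Z(s+j\eta/R)\le6Mj(1-\vartheta)^{-j}e^{-R/2}$ for all $j$. Take $j=\lceil\delta_0R/\eta\rceil$, where $\delta_0=\eta/(4|\log(1-\vartheta)|)$. The bound is then $O(Re^{-R/4})$, so $Z(s+\delta_0)=0$. As $Z(t)=0$ and $\delta_0$ is fixed, $Z$ vanishes identically.
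\end{proof}

\begin{lem}\label{lem-value}
(i) For regular $(t,\xi)$ and $\pi\in\cR$, equation \eqref{state} has a solution $X$, which is adapted when the control is. The cost
\[
C(t,\xi,\pi)=\int_t^Tf(s,X_s,\pi_s)\,ds+G(X_T)
\]
is bounded, Borel in $\omega$, and continuous in $(t,\xi,\pi)$ as $(t,\xi)$ ranges over the regular points.

(ii) If every point is regular, then $V$ has a bounded version in $\cS^2$. Moreover, for stopping times $\tau\le\sigma\le T$, an $\sF_\tau$-measurable $\xi$ and $\Omega'\in\sF_\tau$,
\begin{equation}\label{dpp}
\inf_{\theta\in\cU}E\,1_{\Omega'}\Big[V(\sigma,X^{\tau,\xi;\theta}_\sigma)-V(\tau,\xi)+\int_\tau^\sigma f(s,X_s^{\tau,\xi;\theta},\theta(s))\,ds\Big]=0.
\end{equation}
\end{lem}

\subsection{Existence of the viscosity solution}
\begin{thm}\label{thm-ex}
If every point of $\Lambda$ is regular, then $V$ is a viscosity solution of \eqref{SPHJ}.
\end{thm}

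\begin{proof}
Clearly $V(T,\cdot)=G$. Let $k\ge M$, suppose that \eqref{super} or \eqref{sub} fails, and apply Lemma \ref{lem-fail}. Put $S(s,x,v)=\langle\beta(s,x_s,v),\nabla\phi(s,x_s)\rangle+f(s,x_s,v)$. For $X=X^{\tau,\xi;\theta}$ we have $\Delta(X)=\Delta_1(\theta)-\Delta_2(\theta)$, where $\Delta_1(\theta)$ is the expectation in \eqref{dpp} and
\[
\Delta_2(\theta)=E\,1_{\Omega'}\int_\tau^\sigma\big[S(s,X,\theta(s))-\min_vS(s,X,v)\big]ds\ge0.
\]
If \eqref{super} fails, then $\Delta_1(\theta)\ge\eps$ for all $\theta$, contrary to \eqref{dpp}.

If \eqref{sub} fails, then \eqref{dpp} gives $\Delta_2(\theta)\ge\eps$ for all $\theta$. Construct a control $\theta_n$ and its state $X$ successively on the intervals $(\tau+j/n,\tau+(j+1)/n]$. Let $X^j$ be the state built up to time $\tau+j/n$, continued with zero forcing. Let $\theta_n(s)$ be the first point of a fixed dense sequence in $U$ that minimizes $S(s,X^j,\cdot)$ within $1/n$. For $s$ in the $j$th interval, $X_s$ and $X^j_s$ are restrictions of elements of the compact set $\cK^k_{\tau,\xi}$, and their distance is at most $2Mn^{-1/2}$ in the supremum norm of $\bV$. For a.e.\ $(\omega,s)$, the bounded function $S$ is uniformly continuous in $(x_s,v)$ on that set. Dominated convergence yields $\Delta_2(\theta_n)\to0$, a contradiction.
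\end{proof}

\subsection{Uniqueness}
The next comparison result needs regularity at one point only. We use it in this form in Section 4.

\begin{prop}\label{prop-cmp}
Let $(t,\xi)$ be regular, with $\xi\in C([0,t];\bV)$. Then $u(t,\xi)\ge V(t,\xi)$ a.s.\ for every viscosity supersolution $u$, and $u(t,\xi)\le V(t,\xi)$ a.s.\ for every viscosity subsolution $u$.
\end{prop}

\begin{proof}
We may assume $t<T$. In Steps 1--4, $u$ is a supersolution, $k\ge M$ is an integer for which \eqref{super} holds, and $\cK=\cK^k_{t,\xi}$. Let $\cD\subset\CF$ be the linear span of the fields
\[
E_{\sF_s}[\zeta]\;\Psi\big(s,\langle x(s\wedge r_1),e_{i_1}\rangle,\dots,\langle x(s\wedge r_n),e_{i_n}\rangle\big),
\]
where $\Psi\in C_b^\infty$, $r_j\in[0,T]$, and $\zeta$ is a $C_b^\infty$ function of finitely many values of $W$. Write $\cL^v\phi=\fd_s\phi+\langle Ax(s)+\beta(s,x_s,v),\nabla\phi\rangle$.

\textbf{Step 1.} For $\phi\in\cD$, set
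\[
\psi(s,x_s)=\phi(s,x_s)+E_{\sF_s}\Big[\min_{\cK}\big(G-\phi(T,\cdot)\big)+\int_{s\vee t}^T\min_{\cK\times U}(\cL^v\phi+f)(r,\cdot)\,dr\Big].
\]
Then $\psi\in\CF$. On $\cK$ we have $\psi(T,\cdot)\le G$, and $D_\psi\le0$ for $s>t$. We claim that $\psi(t,\xi)\le u(t,\xi)$. The argument is the optimal stopping argument of \cite[Proposition 4.1]{QY}.

For $\eps>0$, let $Y(s)=\max_{x\in\cK}(\psi-u)(s,x_s)-\eps(T-s)$ on $[t,T]$. This process is continuous and adapted, its supremum norm is square integrable, and $Y(T)\le0$. Let $\tau^*$ be the first time $Y$ meets its Snell envelope. Then $Y(t)\le E_{\sF_t}Y(\tau^*)$. If $\bP(Y(t)>0)>0$, there is therefore $T'<T$ such that $\Omega_\tau=\{\tau^*<T'\}$ is nonnull. Put $\tau=\tau^*\wedge T'$, and let $\bar x\in\cK$ be an $\sF_\tau$-measurable maximizer in $Y(\tau)$. Consider
\[
\Phi(s,x_s)=\psi(s,x_s)-\eps(T-s)-E_{\sF_s}Y(\tau).
\]
We have $\cK^k_{\tau,\bar x_\tau}\subset\cK$, and $E_{\sF_\tau}Y(\sigma)\le Y(\tau)$ on $\Omega_\tau$ for every stopping time $\sigma\ge\tau$. Hence $\Phi\in\overline{\mathcal G}u(\tau,\bar x_\tau;\Omega_\tau,k)$, with $\hat\tau=T$. But $D_\Phi=D_\psi-\eps\le-\eps$, which contradicts \eqref{super}. So $Y(t)\le0$, and the claim follows as $\eps\downarrow0$.

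\textbf{Step 2.} Fix a nonnull event in $\sF_t$, and let $\bP'$ and $E'$ denote probability and expectation conditioned on it. Consider the pairs $(\mu,\nu)$ of measures on $\Omega\times\cK$ and $(\Omega\times[t,T])\times(\cK\times U)$ with first marginals $\bP'$ and $\bP'\otimes ds$. They form a convex weak$^*$ compact subset of the dual of $L^1(\bP';C(\cK))\times L^1(\bP'\otimes ds;C(\cK\times U))$. The function
\[
E'\phi(t,\xi)+\int\big(G-\phi(T,\cdot)\big)d\mu+\int(\cL^v\phi+f)\,d\nu
\]
is affine in $\phi\in\cD$, and affine and continuous in $(\mu,\nu)$. By measurable selection, its minimum over $(\mu,\nu)$ is $E'\psi(t,\xi)$, which is at most $E'u(t,\xi)$. The minimax theorem \cite{Fan} gives one pair $(\mu,\nu)$ for which the function is at most $E'u(t,\xi)$ for all $\phi$. Since $\cD$ is a vector space, this means
\begin{gather}
\int\phi(T,\cdot)\,d\mu-E'\phi(t,\xi)=\int\cL^v\phi\,d\nu\qquad(\phi\in\cD),\label{occ}\\
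\int G\,d\mu+\int f\,d\nu\le E'u(t,\xi).\label{occ-cost}
\end{gather}

\textbf{Step 3.} We show that $\mu$ is carried by relaxed trajectories. Write $\nu=ds\,\nu_s$ and $\sG_s=\sF_s\otimes\sigma(x_s)$. Let $r\in[t,T)$, let $\chi$ be a smooth cylinder function of $x_r$, and let $a$ be smooth and zero on $[0,r]$. The field $\phi=a(s)E_{\sF_s}[\zeta]\chi(x(\cdot\wedge s))$ has $\nabla\phi=0$. Since $a'$ is arbitrary in $C_c^\infty(r,T)$, \eqref{occ} gives
\begin{equation}\label{marg}
\int E_{\sF_s}[\zeta]\,\chi\,d\nu_s=\int\zeta\chi\,d\mu
\end{equation}
for a.e.\ $s>r$. Use countable dense families of $r,\zeta,\chi$ and the continuity of paths. It follows that, for a.e.\ $s$, \eqref{marg} holds for all bounded random variables $\zeta$ and all bounded $\sigma(x_s)$-measurable $\chi$. Taking $\zeta$ to be $\sF_s$-measurable shows that $\nu_s=\mu$ on $\sG_s$. Inserting this in \eqref{marg} then gives
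\begin{equation}\label{imm}
E^\mu[\zeta\,|\,\sG_s]=E_{\sF_s}\zeta .
\end{equation}
By approximation from the right, \eqref{imm} holds for every $s\in[t,T]$.

Thus $\nu$ and $ds\otimes\mu$ agree on the predictable $\sigma$-field of $(\sG_s)$. Let $\pi_s(\omega,x;dv)$ be the conditional law of $v$ under $\nu$ given that $\sigma$-field. For $t\le r<r'\le T$ and an $\sF_r$-measurable smooth $\zeta$, apply \eqref{occ} to
\[
\phi=E_{\sF_s}[\zeta]\,\chi(x(\cdot\wedge s))\,\langle x(s\wedge r')-x(s\wedge r),e_i\rangle,
\]
with the last factor smoothly truncated outside a neighbourhood of its range on $\cK$. The resulting identities say that
\[
\langle x(s),e_i\rangle-\int_t^s\langle Ax(r)+\beta(r,x_r,\pi_r),e_i\rangle\,dr
\]
is a $(\sG_s)$-martingale under $\mu$. Its paths are Lipschitz, so it is constant. Hence, $\mu$-a.s., $x$ solves \eqref{state} with the control $\pi$. By regularity and \eqref{occ-cost},
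\begin{equation}\label{relaxed}
E^\mu C(t,\xi,\pi)\le E'u(t,\xi).
\end{equation}

\textbf{Step 4.} We remove the relaxation and the extra randomness in $\pi$, in the standard way (cf.\ \cite{ENJ}). Let $s_j=t+j(T-t)/n$. Partition $U$ into finitely many Borel cells of diameter at most $1/n$, and pick a point in each. Let $\theta^n$ be a fixed constant up to time $s_1$. On $(s_j,s_{j+1}]$, $j\ge1$, let it visit the chosen points in a fixed order, spending at each the time $\pi((s_{j-1},s_j]\times\text{cell})$. Round these times, with total error at most $n^{-2}$, so that only finitely many patterns occur. The pattern $d_j$ used on $(s_j,s_{j+1}]$ is $\sG_{s_j}$-measurable, and $\theta^n\to\pi$ as relaxed controls on $[t,T]$ for every $(\omega,x)$.

Let $c_n(d_0,\dots,d_{n-1})$ be the cost $C$ of a deterministic list of patterns, and set recursively
\[
c_j(d_0,\dots,d_{j-1})=\min_dE_{\sF_{s_j}}c_{j+1}(d_0,\dots,d_{j-1},d).
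\]
Applying \eqref{imm} at $s_{n-1},\dots,s_0$ gives $E^\mu C(t,\xi,\theta^n)\ge E'c_0$. The successive minimizers define a control $\theta\in\cU$ with $c_0=E_{\sF_t}C(t,\xi,\theta)\ge V(t,\xi)$. Let $n\to\infty$, and use Lemma \ref{lem-value}(i) and \eqref{relaxed}. We obtain $E'V(t,\xi)\le E'u(t,\xi)$. The conditioning event was arbitrary, so $V(t,\xi)\le u(t,\xi)$ a.s.

\textbf{Step 5.} Let $u$ be a subsolution, and fix $\theta\in\cU$. Since $\cH$ is a minimum over $v$, the field $-u$ is a supersolution for the uncontrolled data $\beta(s,x_s,\theta(s))$, $-f(s,x_s,\theta(s))$ and $-G$. The point $(t,\xi)$ is regular for these data too. Steps 1--4 give $u(t,\xi)\le E_{\sF_t}C(t,\xi,\theta)$, and we take the essential infimum over $\theta$.
\end{proof}

\begin{thm}\label{thm-wp}
Assume $(\cA0)$ and \eqref{Lip} with $L^2\kappa(w)<4$. Then $V$ is the unique viscosity solution of \eqref{SPHJ}. Every subsolution $\underline u$ and every supersolution $\overline u$ satisfy $\underline u\le V\le\overline u$ on $\Lambda$, a.s.
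\end{thm}

\begin{proof}
Combine Proposition \ref{prop-reg}, Theorem \ref{thm-ex} and Proposition \ref{prop-cmp}. The inequalities extend by continuity from a countable dense set of $\bV$-continuous paths.
\end{proof}

\begin{rmk}
The threshold is caused by path-dependence. Suppose that \eqref{Lip} holds with $\|x(t)-\bar x(t)\|_w$ in place of the supremum, and that $w$ is unbounded. Choose $R$ with $w(R)\ge2L$. Since $\|z\|_w\le w(R)^{-1}\|z\|_{\bV}+R^{1/2}\|z\|_{\bH}$, the difference $z$ of two solutions satisfies
\[
\tfrac{d}{ds}\|z\|_{\bH}^2\le-2\|z\|_{\bV}^2+2L\|z\|_w\|z\|_{\bV}\le L^2R\|z\|_{\bH}^2.
\]
So every point is regular, and the conclusion of Theorem \ref{thm-wp} holds for all $L$. In Example \ref{exam}(b), any $\gamma>0$ is then enough.
\end{rmk}

\section{Nonexistence and nonuniqueness above the threshold}
\subsection{Some auxiliary results}
The first lemma shows that the factor $\frac12$ in Lemma \ref{lem-upper} is optimal. It provides a way to write a number into the state by a forcing $g$, and to read it back by a functional $\ell$. As in the usual counterexamples to maximal regularity, the forcing applied at time $s$ before the reading sits at frequencies near $1/s$.

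\begin{lem}\label{lem-amp}
Assume that $\lambda_{i+1}/\lambda_i\to1$ and that $w$ is unbounded. Let $c>0$ and $0<\gamma<\sqrt c/2$. There are $N,R_*>0$ with the following property. If $R\ge R_*$, $F(Q)-F(R)=c$ and $\delta=N/R$, then there are a linear functional $\ell$ of finitely many coordinates and $g\in C([0,\delta];\bH)$, with $g(0)=g(\delta)=0$, such that
\begin{gather}
|\ell(y-e^{\delta A}y')|\le\max\{\|y\|_w,\|y'\|_w\}\qquad(y,y'\in\bH),\label{read}\\
\|g(s)\|_{\bV^*}\le\frac1\gamma,\qquad\|g(s)\|_{\bH}\le\frac{Q^{1/2}}\gamma,\qquad\int_0^\delta\ell(e^{sA}g(s))\,ds=1.\label{write}
\end{gather}
\end{lem}

\begin{proof}
Given $N\ge2$, take $R\ge\lambda_1\vee1$ so large that $\lambda_i\ge(1-1/N)\lambda_{i+1}$ whenever $\lambda_{i+1}>R$. Define $h_i\ge0$ by
\[
h_i^2=\frac1c\int_{[\lambda_i,\lambda_{i+1})\cap[R,Q]}\frac{d\lambda}{\lambda w(\lambda)^2}.
\]
Then $\sum h_i^2=1$, and $h_i\ne0$ implies $R/2\le\lambda_i\le Q$. Hence $|\ell_h(e^{\delta A}y')|\le e^{-N/2}\|y'\|_w$, and $\ell=\ell_h/(1+e^{-N/2})$ satisfies \eqref{read}. The function
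\[
g^0(s)=\frac1{\Gamma_h(s)}\sum_i\frac{h_i\lambda_i^{3/2}e^{-s\lambda_i}}{w(\lambda_i)}\,e_i
\]
satisfies $\|g^0(s)\|_{\bV^*}=1$, $\|g^0(s)\|_{\bH}\le Q^{1/2}$ and $\ell_h(e^{sA}g^0(s))=\Gamma_h(s)$.

We have $F(N^2R)-F(R)\le2w(R)^{-2}\log N$, which tends to zero as $R\to\infty$. For large $R$, the interval $J=[N/Q,1/(NR)]\subset(0,\delta)$ is therefore nonempty. For $s\in J$ we have $[1/(Ns),N/s]\subset[R,Q]$, and the monotonicity of $w$ gives
\[
\Gamma_h(s)^2\ge\frac{(1-1/N)^2}c\int_R^Q\frac{\lambda e^{-2s\lambda}}{w(\lambda)^4}\,d\lambda\ge\frac{(1-1/N)^2}{c\,s^2\,w(N/s)^4}\int_{1/N}^Nre^{-2r}dr.
\]
Consequently
\[
\int_J\ell(e^{sA}g^0(s))\,ds\ge\frac{1-1/N}{1+e^{-N/2}}\Big(\int_{1/N}^Nre^{-2r}dr\Big)^{1/2}\,\frac{F(Q)-F(N^2R)}{\sqrt c}.
\]
The right-hand side tends to $\sqrt c/2$ as $R\to\infty$ and then $N\to\infty$. Choose $N$, and then $R_*$, so that it exceeds $\gamma$. Multiply $g^0$ by a continuous $[0,1]$-valued cutoff that equals $1$ on $J$ and vanishes at $0$ and $\delta$. Normalizing the product gives \eqref{write}.
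\end{proof}

The second lemma shows that infinitely many such operations fit into a finite time, with frequencies that grow at most geometrically. This is where the upper limit $e^R$ in \eqref{kappa} enters.

\begin{lem}\label{lem-time}
Let $0<c<\kappa(w)$ and $q>1$. There are numbers $R_n,Q_n$, defined for all large $n$, such that
\[
F(Q_n)-F(R_n)=c,\qquad Q_n\le q^n,\qquad\sum_n1/R_n<\infty.
\]
\end{lem}

\begin{proof}
Choose an integer $p$ with $c(1+2/p)<\kappa(w)$, and put $\eta=c/p$. Since $\kappa(w)>0$, $F$ is unbounded. Define $\rho_j\ge1$ by $F(\rho_j)=j\eta$, and set $D_j=\log(\rho_{j+1}/\rho_j)$. As $w$ is nondecreasing and at least $1$, the sequence $D_j$ is nondecreasing and $\rho_j\ge e^{j\eta}$. By the choice of $p$, we have $\rho_{j+p+1}\le e^{\rho_{j-1}}$ for large $j$. For such $j$,
\begin{equation}\label{Dj}
\frac{D_{j+p}}{\rho_j}\le\frac{\log\rho_{j+p+1}}{\rho_j}\le\frac{\rho_{j-1}}{\rho_j}=e^{-D_{j-1}}.
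\end{equation}

We claim that $\sum_jD_{j+p}/\rho_j<\infty$. The indices with $D_{j+p}\le\rho_j^{1/2}$ contribute a finite amount. Let $j_0<j_1<\cdots$ be the others. Since $j_{i+p+1}-1\ge j_i+p$, we have
\[
D_{j_{i+p+1}-1}\ge D_{j_i+p}>\rho_{j_i}^{1/2}\ge e^{i\eta/2}.
\]
By \eqref{Dj}, these indices contribute a finite amount too.

Now let $R_n=\rho_j$ and $Q_n=\rho_{j+p}$, where $j$ is the largest index with $\rho_{j+p}\le q^n$. Each $j$ is used for at most $1+D_{j+p}/\log q$ values of $n$. Hence $\sum1/R_n<\infty$.
\end{proof}

\subsection{Nonexistence and nonuniqueness}
\begin{thm}\label{thm-ill}
Assume that $\lambda_{i+1}/\lambda_i\to1$ and $L^2\kappa(w)>4$. Let $T>0$ and $0<\eps\le1$. Each of the following occurs for some deterministic data satisfying $(\cA0)$ and \eqref{Lip}, with $f=0$, $\beta$ independent of the control, and $\|\beta\|_{\bH}\le\eps$.

(i) Equation \eqref{SPHJ} has no viscosity solution.

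(ii) For every $z\in[-1,1]$, equation \eqref{SPHJ} has a bounded deterministic viscosity solution $u_z$ with $u_z(0,\cdot)\equiv z$.

\noindent In both cases the data extend to c\`adl\`ag $\bV^*$-valued paths. For the supremum norm of $\bV^*$, $G$ is Lipschitz and $\beta$ is jointly continuous in time and path as a map into $\bH$.
\end{thm}

\begin{proof}
If $w$ is bounded, replace it by $w\vee\log^{1/4}(e+\lambda)$. This makes \eqref{Lip} stronger and keeps $\kappa=\infty$. So we may assume that $w$ is unbounded.

Choose $c<\kappa(w)$ and $\gamma$ with $1/L<\gamma<\sqrt c/2$, and let $q=L\gamma>1$. Apply Lemma \ref{lem-amp} to the windows $[R_n,Q_n]$ of Lemma \ref{lem-time}. After discarding finitely many and renumbering, we obtain $(\delta_n,\ell_n,g_n)_{n\ge0}$ satisfying \eqref{read} and \eqref{write}, with $\sum\delta_n\le T/2$ and $Q_n=O(q^n)$. Put $a_n=aq^{-n}$. If $a>0$ is small, then
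\begin{equation}\label{small}
a_n\max_s\|g_n(s)\|_{\bH}\le\eps q^{-n/2}\qquad(n\ge0).
\end{equation}

\textbf{Step 1: the data.} Let $p_0=1$ and $p_{n+1}/p_n\in\{1,2\}$, with $\sum p_n\delta_n\le T$. Consider the rooted tree in which each vertex of level $n$ has $p_{n+1}/p_n$ children. Level $n$ then has $p_n$ vertices. Below, $n$ always denotes the level of the vertex $\alpha$, and $o$ is the root.

Give each $\alpha$ a block $[b_\alpha,t_\alpha]$ of length $T_n=p_n^{-1}\sum_{j\ge n}p_j\delta_j$, as follows. The block of $o$ is $[0,T_0]$. The block of $\alpha$ consists of the blocks of its children, side by side, followed by an interval $I_\alpha=[s_\alpha,t_\alpha]$ of length $\delta_n$. This is consistent because $T_n=(p_{n+1}/p_n)T_{n+1}+\delta_n$. The intervals $I_\alpha$ have disjoint interiors.

Let $\Pi$ be the projection of the real line on $[-1,1]$. Put
\[
r_\alpha(x)=a_n^{-1}\ell_n\big(x(t_\alpha)-e^{\delta_nA}x(s_\alpha)\big),
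\]
and let $\bar r_\alpha(x)$ be the average of $\Pi(r_{\alpha'}(x))$ over the children $\alpha'$ of $\alpha$. Thus $\bar r_\alpha(x)$ depends only on $x_{s_\alpha}$. Define
\begin{equation}\label{data}
G(x)=\Pi(r_o(x)),\qquad\beta(t,x_t)=a_n\,\bar r_\alpha(x)\,g_n(t_\alpha-t)\quad\text{for }t\in I_\alpha,
\end{equation}
and $\beta=0$ at all other times.

By \eqref{read} and \eqref{write}, $\beta$ satisfies \eqref{Lip} with the constant $a_n/(a_{n+1}\gamma)=L$. Each $r_\alpha$ is Lipschitz for the supremum norm of $\bV^*$, and $g_n$ vanishes at both ends of its interval. Together with \eqref{small}, this shows that $\beta$ is a uniform limit of jointly continuous $\bH$-valued functions, and that $\|\beta\|_{\bH}\le\eps$. In particular $(\cA0)$ holds with $M=1$. Finally, \eqref{write} and Duhamel's formula show that, for every real $y$,
\begin{equation}\label{store}
r_\alpha(X)=y\quad\text{if $X$ has the forcing }a_n\,y\,g_n(t_\alpha-\cdot)\text{ on }I_\alpha.
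\end{equation}
So, along a solution of \eqref{state}, each vertex stores the average of the truncated numbers stored by its children.

\textbf{Step 2: proof of (i).} Take $p_n\equiv1$. The intervals $I_\alpha=[T_{n+1},T_n]$ then accumulate only at $0$. On each of them the drift depends only on the path before that interval. Hence every $(t,\xi)$ with $t>0$ is regular.

Let $X^\pm$ start from $0$ and have the forcing $\pm a_ng_n(t_\alpha-\cdot)$ on each $I_\alpha$, and zero forcing after $T_0$. These paths belong to $C([0,T];\bV)$. By \eqref{store}, $r_\alpha(X^\pm)=\pm1$ for all $\alpha$. So both paths solve \eqref{state}, and $G(X^\pm)=\pm1$. By Proposition \ref{prop-cmp}, a viscosity solution would satisfy $u(t,X^\pm_t)=\pm1$ a.s.\ for each $t>0$. Since $(t,X_t^\pm)\to(0,0)$ in $\Lambda$ as $t\downarrow0$, this contradicts the continuity of $u$.

\textbf{Step 3: the functions $u_z$.} Choose $0<n_1<n_2<\cdots$ with $\sum_{n\ge n_j}\delta_n\le4^{-j}T/2$, and let $p_n=2^{\#\{j:\,n_j\le n\}}$. Then $p_n\to\infty$ and $\sum p_n\delta_n\le T$. For $t\in I_\alpha$, put
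\[
r_\alpha(t,x)=a_n^{-1}\ell_n\big(e^{(t_\alpha-t)A}x(t)-e^{\delta_nA}x(s_\alpha)\big)+\bar r_\alpha(x)\int_0^{t_\alpha-t}\ell_n(e^{sA}g_n(s))\,ds.
\]
This is the value of $r_\alpha$ on any solution of \eqref{state} that starts from $(t,x_t)$. It is continuous in $(t,x_t)$. It equals $\bar r_\alpha(x)$ at $t=s_\alpha$ and $r_\alpha(x)$ at $t=t_\alpha$.

Fix $z\in[-1,1]$. We forecast the stored numbers by assigning $z$ to every block that has not yet begun. Precisely, we claim that for each $(t,x_t)$ there is exactly one family $(Y_\alpha)$ in $[-1,1]$ such that
\begin{equation}\label{Y}
Y_\alpha=z\ \text{ if }t\le b_\alpha,\qquad Y_\alpha=\bar Y_\alpha\ \text{ if }t\le s_\alpha,\qquad Y_\alpha=\Pi\big(r_\alpha(t\wedge t_\alpha,x)\big)\ \text{ if }t\ge s_\alpha,
\end{equation}
where $\bar Y_\alpha$ is the average of $Y$ over the children of $\alpha$. We also claim that each $Y_\alpha$ is continuous on $\Lambda$.

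To see this, fix a level $j$. For $\alpha$ of level $j$, let
\[
Y^j_\alpha=(1-\vartheta_\alpha(t))\,z+\vartheta_\alpha(t)\,\Pi\big(r_\alpha(x(\cdot\wedge t))\big),
\]
where $\vartheta_\alpha$ is continuous and increases from $0$ to $1$ on $[b_\alpha,t_\alpha]$. At levels $n<j$, define $Y^j_\alpha$ by the last two rules in \eqref{Y}. They agree at $t=s_\alpha$, where both give $\bar r_\alpha(x)$. By induction towards the root, $Y_\alpha^j$ is continuous, equals $z$ for $t\le b_\alpha$, and equals $\Pi(r_\alpha(x))$ for $t\ge t_\alpha$.

At most one vertex of level $j$ has $t\in(b_\alpha,t_\alpha)$. At the other vertices of that level, $Y^j$ agrees with every $Y^{j'}$, $j'>j$, and with every solution of \eqref{Y}. By averaging, the corresponding differences at level $n\le j$ are at most $2p_n/p_j$. Since $p_j\to\infty$, each $Y^j_\alpha$ converges uniformly on $\Lambda$, and the limit is the only solution of \eqref{Y}. This proves both claims.

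Set $u_z=Y_o$. This function is bounded and continuous, $u_z(0,\cdot)=z$, and $u_z(T,\cdot)=G$.

\textbf{Step 4: proof of (ii).} Fix $(t,x_t)$, and let $(Y_\alpha)$ solve \eqref{Y} at this point. Let $X$ continue $x_t$ with the forcing $a_n\bar Y_\alpha g_n(t_\alpha-\cdot)$ on each $I_\alpha\cap(t,T]$, and zero forcing elsewhere. Then
\begin{equation}\label{cons}
\Pi(r_\alpha(X))=Y_\alpha\qquad\text{for all }\alpha.
\end{equation}
If $t\ge t_\alpha$, this is the third rule in \eqref{Y}. If $t\le s_\alpha$, it follows from \eqref{store} and the second rule. If $s_\alpha<t<t_\alpha$, then $\bar Y_\alpha=\bar r_\alpha(x)$, so $r_\alpha(X)=r_\alpha(t,x)$ and the third rule applies again.

By \eqref{cons}, $\bar r_\alpha(X)=\bar Y_\alpha$ for all $\alpha$. Hence $X$ solves \eqref{state}. Next, the same family $(Y_\alpha)$ solves \eqref{Y} at $(s,X_s)$ for every $s\ge t$. The first two rules are inherited from time $t$. The third follows from \eqref{cons}, because $r_\alpha(s\wedge t_\alpha,X)=r_\alpha(X)$ for $s\ge s_\alpha\vee t$. By uniqueness in \eqref{Y},
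\[
u_z(s,X_s)=u_z(t,x_t),\qquad t\le s\le T.
\]

The forcing of $X$ is a Borel function of $(t,x_t)$ and time. Starting from an $\sF_\tau$-measurable point $(\tau,\xi)$, we thus obtain $X\in\cK^1_{\tau,\xi}$ with the progressive forcing $g(s)=\beta(s,X_s)$, along which $u_z$ is constant. For this $X$, the number $\Delta(X)$ of Lemma \ref{lem-fail} is zero, whatever $\phi$, $\Omega'$ and $\sigma$ are. So neither \eqref{super} nor \eqref{sub} can fail for any $k\ge1$, and $u_z$ is a viscosity solution.
\end{proof}

\begin{rmk}
The nonuniqueness is not due to the particular test class in Definition \ref{def}. Each $u_z$ is continuous and is constant along some solution of \eqref{state} from every initial path. It is therefore also a minimax solution in the sense of \cite[Definition 3.1]{BGK}, for the continuous Hamiltonian $\langle\beta(t,x_t),p\rangle$.
\end{rmk}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem-fail}}
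We treat \eqref{super}; the other case is symmetric. The process $D(s)=\max_{x\in\cK^k_{\tau,\xi}}D_\phi(s,x_s)$, $s>\tau$, is progressive, since the maximum may be computed over a countable dense set of forcings. By right-continuity of the filtration, the limit in \eqref{super} is $\sF_\tau$-measurable. So there are $j$, $\delta>0$ and a nonnull event $\Omega'\subset\Omega_\tau$ in $\sF_\tau$ on which that limit is less than $-\delta$, $\tau\in[\underline t_j,\underline t_{j+1}-\delta)$, and $\xi$ is bounded in $\bV$. On $\Omega'$, put
\[
\sigma=\inf\Big\{s>\tau:\int_\tau^s1_{\{D(r)>-\delta\}}dr>0\Big\}\wedge\hat\tau\wedge(\underline t_{j+1}-\delta),
\]
and put $\sigma=\tau$ elsewhere. On $\Omega'$ we have $\sigma>\tau$, and $D\le-\delta$ a.e.\ in $(\tau,\sigma)$.

Formula \eqref{ito} gives
\[
E\,1_{\Omega'}\big[\phi(\sigma,X_\sigma)-\phi(\tau,\xi)\big]=E\,1_{\Omega'}\int_\tau^\sigma\big(\fd_s\phi+\langle AX+g,\nabla\phi\rangle\big)(s,X_s)\,ds.
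\]
For finitely valued $(\tau,\xi)$ this is optional stopping. In general, approximate $\tau$ from above, and $\xi$ boundedly in the supremum norm of $\bV$, by finitely valued variables. The corresponding paths converge in $C([0,T];\bV)$, and dominated convergence applies. Combining this identity with \eqref{touch}, we get
\[
\Delta(X)\ge-E\,1_{\Omega'}\int_\tau^\sigma D_\phi(s,X_s)\,ds\ge\delta\,E\,1_{\Omega'}(\sigma-\tau).
\]
The last number is positive and does not depend on $X$. \qed

\subsection{Proof of Lemma \ref{lem-value}}
(i) Replace $X_s$ in the drift by the delayed path $r\mapsto X((r-1/n)^+)$, $r\le s$. The resulting equation is solved step by step, so its solution is Borel in $\omega$, and adapted when the control is. Now take any sequence of exact solutions, or of delayed solutions with vanishing delays, whose data $(t_n,\xi_n,\pi^n)$ converge to $(t,\xi,\pi)$. The forcings are bounded by $M$, so a subsequence converges in $\Lambda_T$ to some $x$. By $(\cA0)$(ii) and dominated convergence, its forcings converge weakly$^*$ to $\beta(s,x_s,\pi_s)1_{\{s>t\}}$. Thus $x$ solves \eqref{state}. If $(t,\xi)$ is regular, the whole sequence converges. This gives existence, measurability and continuity of the state, and hence of $C$.

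(ii) Let $(\omega\otimes_t\omega')(s)=\omega(s\wedge t)+\omega'((s-t)^+)$. For $\pi\in\cR$, let $\pi^t$ equal a fixed point of $U$ before $t$, and $\pi_{s-t}$ at times $s>t$. Both operations are jointly continuous. Define
\begin{equation}\label{Vpt}
V(\omega,t,\xi)=\inf_{\theta\in\cU}\int C\big(\omega\otimes_t\omega',t,\xi,\theta(\omega')^t\big)\,\bP(d\omega').
\end{equation}
Since $\cU$ is separable for convergence in probability in $\cR$, the infimum may be taken over a fixed countable set. So $V$ is Borel, bounded and adapted.

By the strong Markov property, $E_{\sF_\tau}C(\tau,\xi,\theta)\ge V(\tau,\xi)$ for every $\theta\in\cU$, because freezing the past of $W$ turns $\theta(\tau+\cdot)$ into a competitor in \eqref{Vpt}. Conversely, given $\eps>0$, choose the first $\eps$-optimal member of the countable set. This choice is $\sF_\tau$-measurable. Applying that control to $W(\tau+\cdot)-W(\tau)$ gives $\theta\in\cU$ with $E_{\sF_\tau}C(\tau,\xi,\theta)\le V(\tau,\xi)+\eps$. In particular, \eqref{Vpt} is a version of \eqref{value}. Uniqueness for \eqref{state} gives
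\[
C(\tau,\xi,\theta)=\int_\tau^\sigma f(s,X_s,\theta(s))\,ds+C(\sigma,X_\sigma,\theta).
\]
An $\eps$-optimal control at $(\tau,\xi)$ now shows that the infimum in \eqref{dpp} is at most $\eps$. Switching an arbitrary control at time $\sigma$ to an $\eps$-optimal one shows that it is at least $-\eps$. This proves \eqref{dpp}.

For continuity we use the Scorza-Dragoni argument. Let $(O_i)$ be a countable base of $\Lambda\times\cR$. By Lusin's theorem there is a closed set $\Omega_n\subset\Omega$, with $\bP(\Omega_n^c)\le4^{-n}$, on which all the functions $\sup_{O_i}C$ and $\inf_{O_i}C$ are continuous. Then $C$ is jointly continuous on $\Omega_n\times\Lambda\times\cR$. Extend this restriction to a continuous function $C_n$ on $\Omega\times\Lambda\times\cR$ with the same bound, and define $V_n$ by \eqref{Vpt} with $C_n$ in place of $C$. By compactness of $\cR$ and dominated convergence, $V_n$ is continuous. Moreover,
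\[
|V-V_n|(\omega,t,\xi)\le2\|C\|_\infty N_n(t,\omega),\qquad N_n(t,\omega)=\bP\{\omega':\omega\otimes_t\omega'\notin\Omega_n\}.
\]
The process $N_n$ is a martingale. It is lower semicontinuous in $t$, so its supremum may be taken over rational times. Doob's inequality gives $\bP(\sup_tN_n>2^{-n})\le2^{-n}$. By the Borel--Cantelli lemma, $V_n\to V$ uniformly on $\Lambda$, a.s. \qed

\end{document}
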